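# The Impact of Overshoot on the Generalization Error of Linear Networks: Overfitting without Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network trained from small weights converges to the minimum-norm interpolator, whose error on spiked covariance data is known. We ask whether, with noiseless labels, the network passes through a better predictor on the way. For ridge regression and one-layer gradient flow, the interpolator is asymptotically the best point of the path. For a two-layer network with spike magnitude $\rho$ and spike-target alignment $A>0$, we prove that early stopping beats the interpolator at some ratio $d/n$ if and only if $\rho(1-3A^2)>2$. We also find the exact ratio beyond which the test error approaches its limit from below. Both results extend to every depth. Over all depths and parameters, the supremum of the relative improvement is exactly $(\sqrt{13}-3)/8$. The mechanism is an overshoot along high-variance directions, which offsets the shrinkage of the spike caused by having fewer samples than dimensions.

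## 1 Introduction

Early stopping is usually justified by noise: late in training, a model fits fluctuations that do not recur on test data. When the labels are exact and the model is well specified, this reasoning suggests training to convergence.

Linear networks allow us to test that expectation on nonlinear dynamics. Watanabe, Karakida and Teramae (2026a) studied a two-layer linear network on noiseless data with a spiked covariance. With infinitely many samples, they showed that it first grows along the input-output correlation and then turns toward the target. With fewer samples than dimensions, they computed its error at convergence. They left open how to treat dynamics and generalization together.

In this study, we join the two analyses to ask a further question: **is the error at convergence the lowest error that the network attains?** The turn in the trajectory can carry the spike coordinate past its final value. With few samples that final value is too small, so the overshoot may help. Meanwhile the other directions are not yet fitted, and the two effects compete.

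Our contributions are as follows:

- We derive the limiting test error along the whole trajectory. We also show that no monotone shrinkage rule improves on its endpoint (Sections 3 and 4.1).
- We determine exactly the pairs $(\rho,A)$ for which early stopping can help, and exactly when the test error approaches its limit from below (Section 4.2).
- We determine the largest possible improvement (Section 4.3).

### 1.1 Related Work

The end-to-end dynamics of balanced linear networks are due to Arora et al. (2018). Advani et al. (2020) and Atanasov et al. (2022) developed the rank-one description at small initialization, on which Section 3.1 is based. Bordelon and Pehlevan (2025) gave mean-field equations for test error during training. Watanabe et al. (2026b) studied how depth affects training time, and Bhandarkar and Hanin (2026) studied feature learning at the start of training. Our question concerns the sign of the difference between the current and final errors, at all times.

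It is known that an interpolator can be over-regularized. The best ridge penalty can be negative (Kobak et al., 2020; Wu and Xu, 2020), and inflating the interpolator can help (Freeman, 2025). Lecoiu et al. (2026) computed the risk of fixed spectral filters under spiked covariance and found the optimal one. Stark et al. (2026) treated general covariances. The spectral measures we use appear in Noiry (2019) and Lecoiu et al. (2026).

The closest mechanism is that of Zhao (2026). There, a constant negative penalty is added to one-layer gradient flow, and the filter exceeds one precisely on a leading part of the spectrum. In our setting, the network generates a time-dependent negative penalty by itself. Since this penalty cannot be tuned, the main task is to decide when it is strong enough.

Epoch-wise double descent has been explained through superposed bias-variance tradeoffs (Heckel and Yilmaz, 2021) and studied in two-layer linear networks (Olmin and Lindsten, 2024). Boncoraglio and Zdeborová (2026) gave a phase diagram for early stopping under label noise. The effect studied here needs no noise and disappears at depth one.

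## 2 Preliminaries

### 2.1 Generative model

The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are independent $\mathcal N(0,\Sigma)$ vectors, with
$$\Sigma=I+\rho\mu\mu^\top,\qquad y_i=\beta^\top\mathbf x_i,\qquad \|\mu\|=\|\beta\|=1,\qquad \rho>0.$$
The alignment is $A=\mu^\top\beta\in[0,1]$. We write
$$B=\sqrt{1-A^2},\qquad \ell=1+\rho,\qquad S=1+\rho A^2=B^2+\ell A^2,$$
and $\beta=A\mu+B\xi$ with a unit vector $\xi\perp\mu$.

Let $H=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ and $b=H\beta$, and let $\Pi_0$ project onto $\ker H$. The generalization error of $\theta\in\mathbb R^d$ is $R(\theta)=(\theta-\beta)^\top\Sigma(\theta-\beta)$.

We take $d,n\to\infty$ with $d/n\to\gamma>1$ and $\rho,A$ fixed. The minimum-norm interpolator $\hat\beta_0=(I-\Pi_0)\beta$ then has limiting error (Watanabe et al., 2026a, Theorem 4.1)
$$\hat R_0=\Big(1-\frac1\gamma\Big)\Big[B^2+\frac{\ell A^2}{(1+\rho/\gamma)^2}\Big].$$

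### 2.2 Linear network

A network of depth $L\ge2$ has predictor $\theta^\top=W_L\cdots W_1$. All layers follow gradient flow on $\frac1{2n}\sum_i(\theta^\top\mathbf x_i-y_i)^2$, starting from $W_j=sW_j^0$, where the $W_j^0$ are independent of the data.

For $L=2$, the $W_j^0$ have independent Gaussian entries and the width is arbitrary. For $L\ge3$, we assume that their product is nonzero and that they are balanced: $W_{j+1}^{0\top}W^0_{j+1}=W_j^0W_j^{0\top}$. We take $s\to0$ before $d\to\infty$, and put $c=1-1/L$.

## 3 Learning Dynamics in Linear Networks

### 3.1 Reduction to a Spectral Filter

Let $\pi$ be a nonzero finite measure with compact support in $(0,\infty)$. Define functions of $\lambda\ge0$, indexed by $u\ge0$, through
$$\partial_u\psi=\lambda(1-a\psi),\qquad \psi_0=0,\qquad a(u)=\|\psi_u\|_{L^2(\pi)}^{L-1},\qquad F=a\psi,\qquad f=1-F. \tag{1}$$
The equation is locally Lipschitz in $C[0,\Lambda]$ whenever $[0,\Lambda]\supset\operatorname{supp}\pi$. Its solution satisfies
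$$\psi_u(\lambda)=\lambda\int_0^u\exp\Big(-\lambda\int_v^ua\Big)dv. \tag{2}$$
Thus $0\le\psi_u\le\lambda u$, and the solution exists for all $u$.

Let $\pi_d$ be the spectral measure of $H$ at $\beta$, restricted to $(0,\infty)$, and let $F^{(d)}$ be the corresponding filter.

**Lemma 3.1.** Fix $d>n$. Almost surely, there are continuous nondecreasing maps $u_s$ of $[0,\infty)$ onto itself such that
$$\sup_{t\ge0}\big\|\theta(t)-F^{(d)}_{u_s(t)}(H)\beta\big\|\to0\qquad(s\to0).$$

The proof is in Appendix A.2.

### 3.2 Overshoot

From now on, a prime denotes differentiation with respect to $\tau=\int_0^ua$. Equation (1) gives
$$F'=\lambda f+kF,\qquad k=\frac{a'}a=(L-1)\frac{\int\lambda fF\,d\pi}{\int F^2d\pi}. \tag{3}$$
This is one-layer gradient flow with ridge penalty $-k(\tau)$. The next lemma shows that the penalty is always negative.

**Lemma 3.2.** For every such $\pi$ and every $\tau>0$:

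(a) $k>0$. In particular, $a$ increases and $\tau\to\infty$ as $u\to\infty$.

(b) Both $F/\lambda$ and $e^{\lambda\tau}f$ strictly decrease in $\lambda$. There is $\lambda_0(\tau)>0$ with $F<1$ below $\lambda_0$ and $F>1$ above it.

(c) $\int f\,d\pi\ge\int fF\,d\pi>0$, and $(\int f^2d\pi)'\le-2\lambda_{\min}\int f^2d\pi$, where $\lambda_{\min}=\min\operatorname{supp}\pi$.

The proof is in Appendix A.1. Every eigendirection above $\lambda_0(\tau)$ has overshot its final value.

## 4 Generalization Error under Spiked Covariance Model

### 4.1 The Learning Curve

Put $\lambda_\pm=(\sqrt\gamma\pm1)^2$. Let $\mathsf P$ be the Marchenko–Pastur probability law with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$, and write $\mathbb E$ for integration against it. In particular, $\mathbb E\lambda=\gamma$ and $\mathbb E\lambda^2=\gamma(\gamma+1)$.

Let $\nu$ be the limiting spectral measure of $H$ at $\mu$, restricted to $(0,\infty)$. As recalled in Appendix B.1,
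$$d\mathsf P=\Big(\gamma+\rho-\frac\rho\ell\lambda\Big)d\nu,\qquad N:=\int d\nu=\frac{\ell}{\gamma+\rho},\qquad\int\lambda\,d\nu=\ell. \tag{4}$$
From here on, $F$ solves (1) with $\pi=A^2\nu+B^2\mathsf P/\gamma$. Define
$$m=\int f\,d\nu,\qquad \mathcal R(u)=\hat R_0+\int f^2d\pi+\rho A^2\,m\,\big(2(1-N)+m\big). \tag{5}$$
The limiting spike coordinate $\mu^\top\theta$ is $A(N-m)$, whereas the true coordinate is $A$. Overshoot along the spike therefore means $m<0$.

**Proposition 4.1.** Almost surely, $\sup_{u\ge0}|R(F^{(d)}_u(H)\beta)-\mathcal R(u)|\to0$. Moreover, $\mathcal R(u)\to\hat R_0$ as $u\to\infty$, and
$$\lim_{d\to\infty}\lim_{s\to0}\inf_{t\ge0}R(\theta(t))=\mathcal R_*:=\inf_{u\ge0}\mathcal R(u).$$

Let $\mathcal S$ be the class of nondecreasing maps $G:[0,\infty)\to[0,1]$ with $G(0)=0$. It contains the filters of nonnegative ridge regression, principal component regression and one-layer gradient flow.

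**Proposition 4.2.** Almost surely, $\inf_{G\in\mathcal S}R(G(H)\beta)\to\hat R_0$.

Both proofs are in Appendix B. Whenever $\mathcal R_*<\hat R_0$, the stopped network beats all these methods, however they are tuned.

### 4.2 When Early Stopping Helps

Define
$$\chi=\frac{L}{L-1}\cdot\frac{1+\rho A^2}{\rho(1-A^2)},$$
with $\chi=\infty$ if $A=1$. For $\chi<1$, put
$$\gamma_*=\left(\frac{1+\sqrt{1+(1-\chi)/(L-1)}}{1-\chi}\right)^2 .$$

**Theorem 4.3.**

(i) If $A=0$ or $\chi\ge1$, then $\mathcal R(u)>\hat R_0$ for every $u\ge0$ and every $\gamma>1$.

(ii) Suppose $A>0$ and $\chi<1$. If $\gamma\ge\gamma_*$, then $\mathcal R(u)<\hat R_0$ for all sufficiently large $u$. If $1<\gamma<\gamma_*$, then $\mathcal R(u)>\hat R_0$ for all sufficiently large $u$.

Consequently, $\mathcal R_*<\hat R_0$ for some $\gamma$ if and only if $A>0$ and $\chi<1$. For two layers, this condition is
$$A>0\quad\text{and}\quad\rho(1-3A^2)>2.$$

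*Proof sketch.* For (i), we write the dynamics in tridiagonal coordinates, where the couplings are nonnegative and the only forcing is $m$. These coordinates stay positive up to a first zero of $m$. Their positivity bounds $k$ tightly enough to give $m'>0$ there, which is impossible.

For (ii), a mode with decay rate $z$ near $\lambda_-$ contributes to $m$ with the sign of $\chi\gamma+1/c-z$. We show that the nonlinear transient leaves a positive amplitude on these slowest modes. The term in (5) that is linear in $m$ then dominates. ∎

The full proof is in Appendices C and D.

For example, Figure 1 of Watanabe et al. (2026a) uses $L=2$, $\rho=20$ and $A=0.3$. These values give $\chi=4/13$ and $\gamma_*\approx11.05$. In contrast, a two-layer network with $A^2\ge1/3$ never benefits from stopping, for any spike magnitude or ratio.

**Corollary 4.4 (double descent without noise).** Suppose $A>0$ and $\chi<1$. For every $\gamma<\gamma_*$ sufficiently close to $\gamma_*$, the curve $\mathcal R$ starts above $\hat R_0$, falls below it, returns above it, and then converges to it.

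*Proof.* We have $\mathcal R(0)>\hat R_0$ by (5). At $\gamma=\gamma_*$, choose $u$ with $\mathcal R(u)<\hat R_0$. This inequality persists for nearby $\gamma$, by the continuity proved in Appendix B.2. Theorem 4.3(ii) gives the return above $\hat R_0$. ∎

### 4.3 The Largest Improvement

**Theorem 4.5.** Over all $L\ge2$, $\gamma>1$, $\rho>0$ and $A\in[0,1]$,
$$\sup\frac{\hat R_0-\mathcal R_*}{\hat R_0}=\frac{\sqrt{13}-3}{8}\approx0.0757 .$$

The proof is in Appendix E. The supremum is approached by deep networks with large $\gamma$ and $\rho/\gamma=(\sqrt{13}-1)/2$, stopped at the end of their early phase.

## 5 Discussion and Conclusion

On noiseless spiked data, depth changes the best point of the trajectory without changing its endpoint. While the network fits low-variance directions, its upper layers keep growing and amplify the directions already fitted. This partly corrects the shrinkage of the spike, and further training removes the correction. Theorem 4.3 says when the correction can outweigh the remaining fitting error, and Theorem 4.5 gives its greatest possible size.

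The analysis has several limitations. It uses vanishing initialization, balanced when $L\ge3$, and gives no finite-sample rates. The late-time statements concern the limiting curve, with $d\to\infty$ taken first. For $\chi<1$ and $\gamma<\gamma_*$, a temporary improvement can occur, and we have not located the smallest ratio at which it does. The largest improvement at a fixed depth also remains open.

Several spikes and small label noise are natural extensions. Each would show how robust this benefit of depth is to changes in the data model.

## A Analysis of the Filter Dynamics

Throughout the appendices, write
$$M=\int d\pi,\qquad\langle h\rangle=M^{-1}\int h\,d\pi,\qquad g=\langle F^2\rangle^{-c/2}=M^{c/2}/a.$$
Then $g'=-kg$. Also $\int_0^\tau g=M^{c/2}u$, so $g$ is integrable at zero. Equation (2) becomes
$$gF=\int_0^\tau\lambda e^{-\lambda(\tau-\sigma)}g(\sigma)\,d\sigma,\qquad (gF)'=\lambda gf. \tag{A.1}$$

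### A.1 Shape of the Filter (Proof of Lemma 3.2)

By (2), $F/\lambda$ is positive and strictly decreasing in $\lambda$. From (A.1),
$$e^{\lambda\tau}gf=g(\tau)-\int_0^\tau\lambda e^{\lambda\sigma}\big(g(\sigma)-g(\tau)\big)d\sigma .$$
If $k>0$ on $(0,\tau)$, the right side strictly decreases in $\lambda$, from $g(\tau)$ to $-\infty$. Thus (b) holds at such $\tau$.

Let $J=\int\lambda fF\,d\pi$. It is positive for small $\tau$, since $F\to0$ uniformly on $\operatorname{supp}\pi$. Suppose it has a first zero. At that time (b) holds and $F'=\lambda f$, so
$$J'=2\int\lambda^2f^2d\pi-\int\lambda^2f\,d\pi .$$
The function $\lambda/F$ increases and equals $\lambda_0$ at $\lambda_0$. Since $J=0$,
$$\int\lambda^2f\,d\pi=\int\lambda fF\Big(\frac\lambda F-\lambda_0\Big)d\pi\le0 .$$
Moreover $f\ne0$ in $L^2(\pi)$, because an equilibrium of (1) cannot be reached in finite time. Hence $J'>0$, which is impossible at a first zero. This proves (a) and (b).

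Since $(\lambda_0-\lambda)fF\ge0$, we have $\int fF\,d\pi\ge J/\lambda_0>0$. Part (c) now follows from $fF=f-f^2$ and
$$\Big(\int f^2d\pi\Big)'=-2\int\lambda f^2d\pi-2k\int fF\,d\pi.\qquad∎$$

### A.2 Small Initialization (Proof of Lemma 3.1)

The vector $w^\circ(u)=\psi^{(d)}_u(H)\beta$ is the solution, starting at zero, of
$$dw/du=b-\|w\|^{L-1}Hw. \tag{A.2}$$
By Lemma 3.2, its norm increases and its predictor $\|w^\circ\|^{L-1}w^\circ$ converges to $\hat\beta_0\neq0$. Constants below may depend on the data and on the $W_j^0$.

**Step 1: Balanced networks.** The end-to-end equation of Arora et al. (2018), for a scalar output, is
$$\dot\theta=\|\theta\|^{2c}\Big(I+(L-1)\frac{\theta\theta^\top}{\|\theta\|^2}\Big)(b-H\theta).$$
With $w=\theta/\|\theta\|^c$ and $du=\|w\|^{L-1}dt$, this is (A.2) with $w(0)=O(s)$. The component $\Pi_0w$ is conserved and almost surely nonzero, so $u\to\infty$. Continuous dependence gives $w\to w^\circ$ uniformly on bounded $u$-intervals.

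**Step 2: Two-layer networks.** Write $W=W_1$ and $\mathbf a=W_2^\top$. The matrix $\Delta=\mathbf a\mathbf a^\top-WW^\top$ is conserved, so $\|\Delta\|\le K^2s^2$ for some $K>0$. Put $w=W^\top\mathbf a/\|\mathbf a\|$ and $du=\|\mathbf a\|dt$. With $P$ the projection onto $\mathbf a^\perp$,
$$\theta=\|\mathbf a\|w,\qquad\frac{dw}{du}=(I+Q)(b-\|\mathbf a\|Hw),\qquad Q=\frac{W^\top PW}{\|\mathbf a\|^2}.$$
Conservation gives $|\|\mathbf a\|^2-\|w\|^2|\le K^2s^2$ and $PWW^\top P=-P\Delta P$. Hence, whenever $\|w\|\ge2Ks$,
$$\big|\|\mathbf a\|-\|w\|\big|\le Ks,\qquad\|Q\|\le\frac{4K^2s^2}{3\|w\|^2}\le\frac13 .$$

Let $\hat b=b/\|b\|$. On bounded time intervals, $(\mathbf a,W)/s$ converges to the solution of $\dot{\mathbf a}=Wb$, $\dot W=\mathbf ab^\top$. In that solution, $\mathbf a$ and $W\hat b$ both equal $\frac12e^{\|b\|t}(\mathbf a^0+W^0\hat b)+O(1)$, and the coefficient is almost surely nonzero. Thus $\hat b^\top w\ge3Ks$ at some time $t_0$ independent of $s$, and all weights are $O(s)$ until then. Start the clock $u$ at $t_0$.

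While $2Ks\le\|w\|\le\epsilon_0$, for a small constant $\epsilon_0$, we have $d(\hat b^\top w)/du\ge\|b\|/2$ and $\|dw/du\|\le2\|b\|$. So $\|w\|\ge3Ks+\|b\|u/2$ on a fixed interval $[0,u_0]$, and $\int_0^{u_0}\|Q\|\,du=O(s)$. Gronwall's inequality gives $w-w^\circ=O(s)$ there.

On any interval $[u_0,U]$, the norm of $w^\circ$ is bounded below. Thus $Q=O(s^2)$ while $w$ stays near $w^\circ$, and Gronwall's inequality extends the estimate to $U$.

**Step 3: The infinite horizon.** Choose $U$ so that the limiting predictor is within $\epsilon$ of $\hat\beta_0$ for $u\ge U$. The training loss is nonincreasing. For small $s$, the row-space component of $\theta$ therefore stays within $O(\epsilon)$ of $\hat\beta_0$ after $u=U$.

The matrix $W_1\Pi_0=O(s)$ is conserved, and $\|W_L\cdots W_2\|\le2+\|\theta\|$ in both cases. Hence $\|\Pi_0\theta\|\le O(s)(2+\|\theta\|)$, which gives $\Pi_0\theta=O(s)$. In particular, $\theta$ stays away from zero and $u\to\infty$. Letting $\epsilon\to0$ completes the proof. ∎

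## B Derivation of the Learning Curve

### B.1 Spectral Measures

We use two standard results. For $z\in\mathbb C^+$, let $v\in\mathbb C^+$ solve $zv^2+(z+1-\gamma)v+1=0$. For deterministic unit vectors $p,q$, almost surely
$$p^\top(H-z)^{-1}q+z^{-1}p^\top(I+v\Sigma)^{-1}q\to0$$
(Rubio and Mestre, 2011; Knowles and Yin, 2017). When $\Sigma=I$, the extreme nonzero eigenvalues of $H$ converge almost surely to $\lambda_\pm$ (Bai and Yin, 1993). Since $I\preceq\Sigma\preceq\ell I$, our spectrum eventually lies in $\{0\}\cup[\lambda_-/2,\Lambda]$, where $\Lambda=2\ell\lambda_+$.

The spectral measures at $\mu$ and $\xi$ therefore converge weakly, with Stieltjes transforms
$$s_\mu=-\frac1{z(1+\ell v)},\qquad s_\xi=-\frac1{z(1+v)}.$$
The second limit is $(1-1/\gamma)\delta_0+\mathsf P/\gamma$. By polarization, the cross measure of $\mu$ and $\xi$ converges weakly to zero. The spectral gap lets us treat the atoms at zero separately, so $\pi_d\to\pi$.

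Let $\tilde v$ be the other root of the quadratic. Then
$$z(1+\ell v)(1+\ell\tilde v)=\ell(\gamma+\rho)-\rho z,\qquad z(1+v)(1+\tilde v)=\gamma .$$
It follows that $(\ell(\gamma+\rho)-\rho z)s_\mu-\rho=-\ell(1+\tilde v)=\ell\gamma s_\xi$. Stieltjes inversion gives the first identity in (4) on $(0,\infty)$, and gives $(\gamma+\rho)(1-N)=\gamma-1$ at zero. Integrating the first identity gives $\int\lambda\,d\nu=\ell$.

The factor in (4) is positive below $\lambda_+$. Thus $\operatorname{supp}\pi$ contains $[\lambda_-,\lambda_+]$ and has minimum $\lambda_-$. Near that minimum, $\pi$ has density $O(\sqrt{\lambda-\lambda_-})$, so
$$\langle\lambda/(\lambda-\lambda_-)\rangle<\infty. \tag{B.1}$$

### B.2 Uniform Convergence (Proof of Proposition 4.1)

Fix $U$. The family $\{\psi_u:u\le U\}$ is compact in $C[0,\Lambda]$, so $\|\psi_u\|_{L^2(\pi_d)}\to\|\psi_u\|_{L^2(\pi)}$ uniformly in $u\le U$. Hence
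$$|a^{(d)}(u)-a(u)|\le K\|\psi^{(d)}_u-\psi_u\|_\infty+o(1).$$
Gronwall's inequality gives $F^{(d)}\to F$ uniformly on $[0,U]\times[0,\Lambda]$. The same argument shows that $\mathcal R(u)$ is continuous in $\gamma$, because the Stieltjes transforms above are.

For a filter with $F(0)=0$,
$$R(F(H)\beta)=\|f(H)\beta\|^2+\rho\big(\mu^\top f(H)\beta\big)^2 .$$
Uniformly for $u\le U$, this converges to
$$A^2(1-N)+B^2(1-1/\gamma)+\int f^2d\pi+\rho A^2(1-N+m)^2. \tag{B.2}$$
When $f=0$ on $(0,\infty)$, expression (B.2) equals $\hat R_0$. In general it therefore equals (5).

Finally, $\|F^{(d)}_u(H)\beta-\hat\beta_0\|^2=\int(f^{(d)}_u)^2d\pi_d$ decreases in $u$. In the limit model,
$$A^2m^2\le\int f^2d\pi\le Me^{-2\lambda_-\tau}. \tag{B.3}$$
Taking $U$ large therefore controls all $u\ge U$. Lemma 3.1 gives the statement about $\inf_t$. ∎

### B.3 Shrinkage Rules (Proof of Proposition 4.2)

Let $\Pi_j$, for $0\le j\le n$, project onto $\ker H$ together with the $j$ lowest positive eigenspaces. For $G\in\mathcal S$, the matrix $I-G(H)$ is a convex combination of the $\Pi_j$.

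The component of $\Pi_j\mu$ in $\mu^\perp$ has norm at most one and a rotation-invariant law. Concentration on the sphere gives
$$\Pr(|\xi^\top\Pi_j\mu|>\epsilon)\le2e^{-(d-1)\epsilon^2/2}.$$
By a union bound and Borel–Cantelli, $\epsilon_d=\max_j|\xi^\top\Pi_j\mu|\to0$ almost surely. For all $G\in\mathcal S$ simultaneously,
$$R(G(H)\beta)\ge\|\Pi_0\beta\|^2+\rho\big(A\mu^\top\Pi_0\mu-\epsilon_d\big)_+^2\to\hat R_0 .$$
The interpolator corresponds to $G=\mathbf 1_{(0,\infty)}\in\mathcal S$, which gives the matching upper bound. ∎

## C Absence of Spike Overshoot (Proof of Theorem 4.3(i))

If $A=0$, the claim follows from (5). Suppose $\chi\ge1$, or equivalently
$$(L-1)(\rho B^2-S)\le S. \tag{C.1}$$
By (5), it suffices to prove that $m>0$ at all times. Since $m(0)=N>0$, suppose for contradiction that $m$ has a first zero $\tau_0$.

**Step 1: Tridiagonal coordinates.** Put $q(\lambda)=\gamma+1-\lambda$. The orthogonal polynomials of $\mathsf P$ are
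$$p_0=1,\qquad p_1=\gamma-\lambda,\qquad p_{j+1}=qp_j-\gamma p_{j-1}\quad(j\ge1).$$
Define linear functionals on $C[0,\Lambda]$ by
$$E_0h=\frac1N\int h\,d\nu,\qquad E_1h=\mathbb Eh-E_0h,\qquad E_{j+1}h=\mathbb E[p_jh]-\frac\gamma\rho E_jh\quad(j\ge1).$$
For $j\ge1$, we have $E_j1=0$ and $\|E_j\|\le K^j$ for some $K$. Relation (4) reads
$$E_0(\lambda h)=(\gamma+\rho)\big(E_0h-E_1h/\rho\big). \tag{C.2}$$
Subtracting $E_0(qh)=(1-\rho)E_0h+(1+\gamma/\rho)E_1h$ from $\mathbb E[qh]=\mathbb E[p_1h]+E_0h+E_1h$ gives
$$E_1(qh)=E_2h+\rho E_0h.$$
The recurrence for $p_j$ then gives, by induction,
$$E_j(qh)=E_{j+1}h+\gamma E_{j-1}h\qquad(j\ge2).$$

Let $e_j=e^{(\gamma+1)\tau}E_j(gf)$. For $j\ge1$, we have $E_j(gf)=-E_j(gF)$. Hence (A.1) yields $e_j(0)=0$ for $j\geq1$, and
$$e_1'=e_2+\rho e_0,\qquad e_j'=e_{j+1}+\gamma e_{j-1}\quad(j\ge2).$$
In the norm $\sup_{j\ge1}K^{-j}|e_j|$, this is a bounded linear system with nonnegative coefficients. Its forcing $\rho e_0$ is positive and integrable on $(0,\tau_0)$. Variation of constants, with the exponential expanded as a power series, gives $e_1(\tau_0)>0$ and $e_2(\tau_0)>0$.

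**Step 2: Moment inequalities at $\tau_0$.** Put $y=\mathbb Ef$ and $x=\mathbb E[\lambda f]/\gamma$. Since $E_0f=0$, we have $E_1f=y$ and $E_2f=\gamma(y-x-y/\rho)$. Step 1 gives
$$y>0,\qquad x<(1-1/\rho)y. \tag{C.3}$$
The probability law $\lambda\,d\mathsf P/\gamma$ has mean $\gamma+1$, and $F/\lambda$ decreases. Chebyshev's covariance inequality gives $\mathbb E[\lambda F]\le(\gamma+1)\mathbb EF$, that is, $\gamma(y-x)\le1-y$. Together with (C.3), this yields $y<\rho/(\gamma+\rho)$, and then
$$1-x\ge\frac{\gamma+1}{\gamma+\rho}\qquad\text{provided }\rho\ge1. \tag{C.4}$$

**Step 3: Bounding the negative penalty.** At $\tau_0$, relation (4) gives $\int\lambda f\,d\nu=-\ell y/\rho$. Using $fF=f-f^2$ and Jensen's inequality for $\lambda\,d\mathsf P/\gamma$,
$$0<\int\lambda fF\,d\pi\le B^2x(1-x)-\ell A^2y/\rho .$$
This forces $B>0$ and $0<x<1$, and hence $\rho>1$ by (C.3). Applying (C.3) again, and then (C.1),
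$$(L-1)\int\lambda fF\,d\pi<(L-1)\frac y\rho(1-x)\big(B^2(\rho-1)-\ell A^2\big)\le\frac y\rho(1-x)S .$$
Since $\int F\,d\nu=N$, Cauchy–Schwarz and (C.4) give
$$\int F^2d\pi\ge A^2N+\frac{B^2(\mathbb E[\lambda F])^2}{\gamma\,\mathbb E\lambda^2}=\frac{\ell A^2}{\gamma+\rho}+\frac{B^2(1-x)^2}{\gamma+1}\ge\frac{(1-x)S}{\gamma+\rho}.$$
Therefore $k<(\gamma+\rho)y/\rho$. By (3),
$$m'(\tau_0)=\ell y/\rho-kN>0 .$$
This is impossible at a first zero. ∎

## D Late-Time Behavior (Proof of Theorem 4.3(ii))

Here $0<A<1$. Define
$$Y=\langle gf\rangle,\qquad\eta=g-1-cY .$$
Lemma 3.2 gives $Y>0$. Expanding $g=(1-2\langle f\rangle+\langle f^2\rangle)^{-c/2}$ and using (B.3), we obtain
$$g-1=O(e^{-\lambda_-\tau}),\qquad\eta=O(e^{-2\lambda_-\tau})\qquad(\tau\to\infty).$$
Both functions are integrable at zero. Hence
$$C(z)=1-z\int_0^\infty e^{z\sigma}\eta(\sigma)\,d\sigma$$
is continuous for real $z<2\lambda_-$.

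**Step 1: The slowest modes have positive amplitude.** We show that $C(\lambda_-)>0$. Let $\phi(\tau)=e^{\lambda_-\tau}gf(\lambda_-)$. This is positive, since otherwise Lemma 3.2(b) would give $Y\le0$. Also $\phi'=-e^{\lambda_-\tau}kg$.

Lemma 3.2(b) gives $gf(\lambda)\le\phi e^{-\lambda\tau}$ for $\lambda\ge\lambda_-$. Since $fF\le f$ and $\langle F^2\rangle$ increases, (3) implies
$$(\log\phi)'\ge-K\langle\lambda e^{-(\lambda-\lambda_-)\tau}\rangle\qquad(\tau\ge1).$$
The right side is integrable by (B.1). Thus $\phi$ decreases to a limit $\phi_\infty>0$.

For $0<z<\lambda_-$, positivity of $Y$, equation (A.1) and Lemma 3.2(b) give, in that order,
$$C(z)\ge1-z\int_0^\infty e^{z\sigma}(g(\sigma)-1)\,d\sigma=\lim_{\tau\to\infty}e^{z\tau}gf(z)\ge\phi_\infty .$$
By continuity, $C(\lambda_-)>0$.

**Step 2: Spectral representation of $Y$.** On $L^2(\pi)$, define $\mathcal Bh=\lambda(h+(L-1)\langle h\rangle)$. This bounded operator is self-adjoint for the inner product
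$$[h_1,h_2]=\langle h_1h_2\rangle+(L-1)\langle h_1\rangle\langle h_2\rangle,$$
and $[\mathcal Bh,h]\ge\lambda_-[h,h]$. Since $[1,h]=L\langle h\rangle$, there is a probability measure $\omega$ with $\langle\Phi(\mathcal B)1\rangle=\int\Phi\,d\omega$ for all continuous $\Phi$.

The vector $1$ is cyclic, because $\mathcal B^j1$ is a polynomial of degree exactly $j$. So $\operatorname{supp}\omega$ is the spectrum of $\mathcal B$. As $\mathcal B$ is a rank-one perturbation of multiplication by $\lambda$, invariance of the essential spectrum gives
$$[\lambda_-,\lambda_+]\subset\operatorname{supp}\omega\subset[\lambda_-,\infty).$$

Now let $h=1-gF$. From $gf=h+g-1$ and the definition of $\eta$,
$$Y=L(\langle h\rangle+\eta),\qquad g-1=(L-1)\langle h\rangle+L\eta .$$
Equation (A.1) becomes $h'=-\mathcal Bh-\eta\mathcal B1$, with $h(0)=1$. Therefore
$$\langle h\rangle=\int e^{-z\tau}\Big(1-z\int_0^\tau e^{z\sigma}\eta(\sigma)\,d\sigma\Big)d\omega(z).$$
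For $0<\delta<\lambda_-$ and $I=[\lambda_-,\lambda_-+\delta]$, the decay of $\eta$ gives
$$Y=L\int_IC(z)e^{-z\tau}d\omega(z)+O(e^{-(\lambda_-+\delta)\tau}). \tag{D.1}$$

**Step 3: Passing to the spike coordinate.** By the definition of $\pi$,
$$M=\frac{\gamma S+\rho B^2}{\gamma(\gamma+\rho)},\qquad\langle\,\cdot\,\rangle=E_0+\frac{B^2}{\gamma M}E_1 .$$
Put $\zeta=1+\gamma S/(\rho B^2)$ and $\lambda_*=\gamma+\rho+\zeta>\lambda_-$. Let $Z=E_0(gf)=gm/N$. Then (C.2) gives $E_0(\lambda gf)=\lambda_*Z-\zeta Y$. Hence $V=Z-g+1$ satisfies
$$V'=-\lambda_*V+(\zeta-c\lambda_*)Y-\lambda_*\eta .$$
Take $\lambda_-+\delta<\lambda_*$ and solve this scalar equation using (D.1). Since $Z=V+cY+\eta$, we obtain
$$Z=(L-1)\int_I\frac{\lambda_c-z}{\lambda_*-z}\,C(z)e^{-z\tau}d\omega(z)+O(e^{-(\lambda_-+\delta)\tau}),\qquad\lambda_c=\frac\zeta c=\chi\gamma+\frac1c .$$

**Step 4: The sign.** Choose $\delta$ so small that $I\subset[\lambda_-,\lambda_+]$, that $C>0$ on $I$, and that $\lambda_c\notin(\lambda_-,\lambda_-+\delta]$. On $I\setminus\{\lambda_-\}$, the integrand is negative if $\lambda_c\le\lambda_-$ and positive otherwise.

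The measure $\omega$ gives positive mass to $(\lambda_-+\delta/4,\lambda_-+\delta/2)$. Thus $m$ eventually has the sign of the integrand, and $|m|\ge K^{-1}e^{-(\lambda_-+\delta/2)\tau}$. By (5) and (B.3),
$$\mathcal R-\hat R_0=2\rho A^2(1-N)m+O(e^{-2\lambda_-\tau}),$$
so $\mathcal R-\hat R_0$ eventually has the same sign. Finally,
$$\lambda_c\le\lambda_-\iff(1-\chi)\gamma-2\sqrt\gamma-\frac1{L-1}\ge0\iff\gamma\ge\gamma_* .\qquad∎$$

## E The Largest Improvement (Proof of Theorem 4.5)

**Step 1: An upper bound in two variables.** Consider a time with $\mathcal R<\hat R_0$. Then $A>0$ and $m<0$. Put
$$D=\rho A^2(1-N)^2,\qquad v=\min\{1,-m/(1-N)\}.$$
Equation (5) gives $\hat R_0-\mathcal R\le Dv(2-v)$.

Since $\int f\,d\pi>0$ and $m<0$, we have $\mathbb Ef>0$. By (4),
$$\kappa:=-\frac1\ell\int\lambda f\,d\nu=\frac{\mathbb Ef-(\gamma+\rho)m}\rho\ge\frac{(\gamma-1)v}\rho .$$
Use $fF\le1/4$ under $\mathsf P$, and Jensen's inequality under $\lambda\,d\nu/\ell$. This gives
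$$0<\int\lambda fF\,d\pi\le B^2/4-\ell A^2\kappa(1+\kappa).$$
By (B.2), $\hat R_0\ge D+B^2(\gamma-1)/\gamma$. With $r=\rho/\gamma$, it follows that
$$\frac{\hat R_0}D\ge1+\frac{4v(\gamma+\rho)^2}{\gamma\rho}\Big(1+\frac1\rho\Big)\Big(1+\frac{(\gamma-1)v}\rho\Big)\ge1+\frac{4v(1+r)^2(r+v)}{r^2}.$$
The last inequality uses $v\le1$.

**Step 2: Optimizing the bound.** For fixed $v$, the function $(1+r)^2(r+v)/r^2$ is smallest at the root $r>1$ of $r(r-1)=2v$. With $r$ now denoting that root,
$$\frac{\hat R_0-\mathcal R}{\hat R_0}\le\frac{(r-1)(4+r-r^2)}{4(r^3+2r^2-2)}.$$
Let $r_*=(\sqrt{13}-1)/2$, so that $r_*^2=3-r_*$. Expanding both sides verifies the identity
$$(r_*-1)(r^3+2r^2-2)-(r-1)(4+r-r^2)=(r-r_*)^2(r_*r+2).$$
The right side is nonnegative. Hence the relative improvement is at most $(r_*-1)/4=(\sqrt{13}-3)/8$.

**Step 3: The early phase at large depth.** Fix $\gamma,\rho,A$. Put $M_j=\int\lambda^jd\pi$, $T_1=M_2/M_3$ and $T=au$. By (2),
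$$e^{-\Lambda\tau}T\lambda\le F\le T\lambda\qquad\text{on }[0,\Lambda].$$
Whenever $T/T_1<e^{-\Lambda\tau}$, equation (3) therefore gives
$$T'=kT+1\ge(L-1)\big(e^{-\Lambda\tau}-T/T_1\big).$$
Thus $T$ reaches any fixed $T_0\in(0,T_1)$ at a time $\tau=O(1/L)$. At that time, $F\to T_0\lambda$ uniformly as $L\to\infty$. Substitute this filter into (B.2), use $M_1=S$, and let $T_0\uparrow T_1$. We obtain
$$\limsup_{L\to\infty}\mathcal R_*\le1-2T_1S+T_1^2M_2+\rho A^2(1-\ell T_1)^2. \tag{E.1}$$

**Step 4: Approaching the constant.** Take $\rho=r_*\gamma$ and $\rho A^2=\alpha:=1/(r_*^2-1)$, and let $\gamma\to\infty$. Relation (4) gives
$$\int\lambda^2d\nu=\ell(\gamma+\ell),\qquad\int\lambda^3d\nu=\ell\big((\gamma+\ell)^2+\gamma\big).$$
Since $\mathbb E\lambda^j\sim\gamma^j$,
$$\frac{M_2}\gamma\to1+\alpha(1+r_*)=\frac{r_*}{r_*-1},\qquad\frac{M_3}{\gamma^2}\to1+\alpha(1+r_*)^2=\frac{2r_*}{r_*-1}.$$
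Hence $\gamma T_1\to1/2$, and the right side of (E.1) tends to
$$1+\alpha(1-r_*/2)^2=\frac{6-r_*}4 .$$
Meanwhile,
$$\hat R_0\to1+\frac{\alpha}{(1+r_*)^2}=\frac{6-r_*}{5-r_*}.$$
The ratio of these limits is $(5-r_*)/4$. The relative improvement therefore approaches $(r_*-1)/4$, matching Step 2. ∎
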